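# The Exact Price of Securing Distributed Gradient Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed learning of a $d$-dimensional model from $N$ data points held by $m$ workers, of which a fraction $\epsilon$ are Byzantine. Su and Xu showed that when the number of Byzantine workers is $O(d)$, gradient descent can be secured while keeping the failure-free order $d/N$ of the squared error. We ask how much of the sample is actually lost. For Gaussian linear regression with $m\ll d\ll N$, the optimal squared error is $(\kappa(\epsilon)+o(1))\,d/N$, where

$$
\kappa(\epsilon)=\begin{cases}\dfrac{1+\sqrt\epsilon}{1-\sqrt\epsilon}, & 0\le\epsilon\le \frac14,\\[3mm] 1+\dfrac1{1-2\epsilon}, & \frac14\le\epsilon<\frac12 .\end{cases}\tag{1}
$$

The lower bound holds for every protocol, even with unlimited communication and a fixed set of Byzantine workers. The upper bound is attained by a polynomial-time gradient method in logarithmically many rounds, even if that set changes in every round. The same constant governs Gaussian mean estimation from $m\ll d$ adversarially contaminated points. The main tool is a new aggregator that filters off-diagonal blocks of the Gram matrix of the reported gradients.

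## 1 Introduction

A learner who trains a model on data kept by external workers has to expect that some of them will lie. Su and Xu [SX18] studied this problem when each worker holds a small, fixed sample and the model dimension is large. With $q\le m/4$ Byzantine workers and $N\gtrsim d^2\log^8(Nd)$, their gradient method reaches squared error $O((q+d)/N)$. For $q=O(d)$, the adversary therefore has no effect on the rate.

This regime includes every system with more parameters than workers. In it, the whole effect of the adversary lies in the leading constant. The constant has a direct meaning: a squared error of $\kappa d/N$ is what a reliable system obtains from a fraction $1/\kappa$ of the data. This leads to our question.

> *When Byzantine workers do not change the rate, what fraction of the data do they destroy?*

One might expect the answer $\epsilon$, since the data of a Byzantine worker is lost, or $2\epsilon$, since each liar can also discredit one honest worker. Both are wrong. For $\epsilon\le1/4$ the answer is $2\sqrt\epsilon/(1+\sqrt\epsilon)$. One percent of the workers can destroy eighteen percent of the sample, and a quarter of them can destroy two thirds.

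**Contributions:** We work in the linear regression model of [SX18] with $m\ll d\ll N$.

- For every $\epsilon<1/2$, we give a gradient method whose squared error comes arbitrarily close to $\kappa(\epsilon)d/N$ (Theorem 1). When nobody attacks, its error comes arbitrarily close to $d/N$.
- We prove that no protocol has a smaller constant (Theorem 2). The optimal attack changes form at $\epsilon=1/4$.
- We obtain the same constant for robust Gaussian mean estimation, together with a lower bound valid for every sample size and dimension (Corollary 1).

The upper bounds come from a deterministic result about nearly orthonormal vectors (Theorem 3).

### 1.1 Comparison with Known Bounds for Robust Mean Estimation

For robust Gaussian mean estimation, the order of the minimax risk is known for general covariances [MZ23] and up to the breakdown point [PN26]. Sharp constants are known in other regimes. Lee and Valiant [LV22] showed that heavy tails alone cost nothing to leading order in very high dimension. Gupta, Hopkins and Price [GHP24] found the sharp constant of the contamination bias under bounded covariance, for small $\epsilon$ and infinitely many samples. In our regime the sampling error dominates, and the adversary multiplies it.

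The closest results concern how far an estimate moves when a fraction $\epsilon$ of $m$ points is replaced. Chen, Ding, Majid and McKelvie [CDMM26] recover the clean sample mean to within $\tilde O(\epsilon+\sqrt{\epsilon d/m})$. For $d\gg m$, this bounds the constant for mean estimation by $1+\tilde O(\sqrt\epsilon)$. Iverson, Kamath, Mouzakis and Smith [IKMS26] show that every accurate estimator can be moved by $\Omega(\sqrt{\epsilon d/m})$. That does not give a matching bound on the risk, because a movement orthogonal to the sampling error costs only a factor $1+O(\epsilon)$. To our knowledge, the optimal constant was not known for any $\epsilon\in(0,1/2)$.

#### 1.1.1 Why $\sqrt\epsilon$, and why $1/4$?

Suppose each worker reports a local Gaussian mean, and let $\xi$ be the error of the honest average. Let the Byzantine workers translate their reports so that their average exceeds the honest average by $\xi/\sqrt\epsilon$. This is exactly the law that the gap between two honest groups of these sizes would have. Hence the differences between reports have their failure-free joint law. Yet the overall average now has error $(1+\sqrt\epsilon)\xi$, whose mean square is $\frac{(1+\sqrt\epsilon)^2}{1-\epsilon}\frac dN$. This is the first branch of (1).

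Above $1/4$, it pays to spend some Byzantine workers on a visible attack. They report the mirror image of an honest group, and the learner cannot tell which of the two groups to trust. The best combination of the two attacks gives the second branch.

### 1.2 Further Related Work

Error rates for Byzantine gradient descent on a fixed sample were obtained in [CSX17, YCRB18, SX18]. Zhu et al. [ZWP+23] reach $\sqrt{(q+d)/N}$ up to logarithmic factors under bounded covariance. Tu et al. [TLMC21] study the efficiency of a particular estimator when the Byzantine fraction vanishes. None of these works determines the optimal constant.

We use several known ideas.

- High-dimensional samples form a nearly regular simplex [HMN05].
- Spectral filtering comes from [DKK+16, SCV18]. Gram matrices were used for filtering in robust mean testing, where adaptive adversaries are also known to be stronger than oblivious ones [CHL+23].
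- Our calibration step is a sum-of-squares identifiability argument [HL18, KSS18], with a spreading objective as in [KKK19, RY20].
- Our filtering step is modelled on fractional vertex covers [NT75] and on the level sets of minimum-norm points [Fuj80].

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbf 1_A$ for the indicator vector of $A\subseteq[m]$, and $E[I,J]$ for the submatrix of $E$ with rows $I$ and columns $J$. The matrix of inner products of a family of vectors is $\mathrm{Gram}(\cdot)$. Throughout,

$$
D=1-2\epsilon,\qquad \phi(x)=\big(\sqrt x+\sqrt{1+x}\big)^2 .
$$

## 2 System Model

Worker $j\in[m]$ holds $n=N/m$ observations

$$
Y_j=W_j\theta^*+\zeta_j ,
$$

where $W_j\in\mathbb R^{n\times d}$ and $\zeta_j\in\mathbb R^n$ have independent standard Gaussian entries. The learner knows that $\|\theta^*\|\le r$. Under the squared loss, the population gradient is $\theta-\theta^*$, and the local gradient is

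$$
g_j(\theta)=\tfrac1n W_j^\top(W_j\theta-Y_j).
$$

The same data is used in every round.

As in [SX18], up to $q$ workers send arbitrary messages in each round. Their identities may change between rounds, and the learner knows $q$. Guarantees are worst-case over the messages, so these may depend on all the data and on $\theta^*$.

All limits are taken along a sequence of problems with

$$
m\to\infty,\qquad q/m\to\epsilon\in(0,\tfrac12),\qquad m/d\to0,\qquad d/N\to0. \tag{2}
$$

This allows $n\ll d$ and $N\ll d^2$. An example is $m=d^{1/2}$ and $n=d^{3/4}$.

## 3 Our Algorithm and Main Results

The learner takes gradient steps with weights supplied by an aggregator $\mathcal R_{\bar\epsilon,K}$, described in Section 3.2. The aggregator expects the honest inputs to be nearly orthonormal around their target. Far from $\theta^*$ the gradients need not have this property, so we pad them with orthogonal coordinates of decreasing size.

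**Algorithm 1: Gradient descent, round $t\ge1$.** Start from $\theta_0=0$, and put $r_t^2=4^{-t}r^2+d/N$.

1. Broadcast $\theta_{t-1}$ and receive $\hat g_1,\dots,\hat g_m$. An honest worker sends $\hat g_j=g_j(\theta_{t-1})$.
2. Form $y_j=r_t^{-1}\big(\hat g_j/\sqrt m,\ 2^{-t}r\,\mathbf 1_{\{j\}}\big)\in\mathbb R^{d+m}$.
3. Obtain weights $w_1,\dots,w_m$ from $\mathcal R_{\bar\epsilon,K}(y_1,\dots,y_m)$.
4. Set $\theta_t=\theta_{t-1}-\sum_j w_j\hat g_j\big/\sum_j w_j$.

### 3.1 Main Results

**Theorem 1.** *Assume (2) and fix $\gamma>0$. There are constants $\bar\epsilon$ and $K$, depending only on $\epsilon$ and $\gamma$, such that the following holds with probability tending to one. For every behavior of the Byzantine workers and every $t\ge0$,*

$$
\|\theta_t-\theta^*\|^2\le(\kappa(\epsilon)+\gamma)\Big(4^{-t}r^2+\frac dN\Big).
$$

*If no worker lies in round $t$, the factor $\kappa(\epsilon)+\gamma$ can be replaced by $1+\gamma$.*

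For $r$ polynomial in $N$, as in [SX18], $O(\log N)$ rounds suffice.

**Theorem 2.** *Assume (2) and $r\ge d$, and write $\kappa=\kappa(\epsilon)$. The output $\tilde\theta$ of any protocol satisfies*

$$
\sup\ \mathbb E\min\Big\{\frac Nd\|\tilde\theta-\theta^*\|^2,\ 18\kappa\Big\}\ \ge\ \kappa-o(1).
$$

*The supremum is over $\|\theta^*\|\le r$ and over attacks in which $q$ fixed workers alter their responses once and then follow the protocol.*

In particular, the worst-case mean squared error is at least $(\kappa-o(1))d/N$. Since the loss in Theorem 2 is bounded, it also follows that no protocol achieves squared error $(\kappa-\gamma)d/N$ with probability tending to one.

Theorem 1 rests on the following deterministic guarantee. For an integer $K\ge3$, put

$$
\eta=1/K,\qquad \delta=\eta^{2K+2}.
$$

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and $\gamma>0$. For all sufficiently large $K$, the following holds for every $m$ and in every dimension. Suppose there are a vector $\mu$ and a set $S_0\subseteq[m]$ with*

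$$
|S_0|\ge(1-\epsilon)m,\qquad \big\|\mathrm{Gram}\big((y_j-\mu)_{j\in S_0}\big)-I\big\|\le\delta. \tag{3}
$$

*Then the output $\hat\mu$ of $\mathcal R_{\epsilon,K}(y_1,\dots,y_m)$ satisfies $\|\hat\mu-\mu\|^2\le(\kappa(\epsilon)+\gamma)/m$. If also $|S_0|\ge(1-\delta)m$, then $\|\hat\mu-\mu\|^2\le(1+\gamma)/m$.*

**Remark 1.** The analysis in [SX18] uses an upper bound on the spectrum of the honest deviations. Condition (3) bounds the spectrum from both sides, which becomes possible when $d\gg m$.

**Remark 2.** We obtain $K$ by compactness, so we give no explicit rate of convergence to $\kappa(\epsilon)$.

### 3.2 Robust Gradient Aggregator

Let $M=\mathrm{Gram}(y_1,\dots,y_m)-I$ and $\rho_j^*=\langle y_j,\mu\rangle-\|\mu\|^2/2$. Then

$$
\mathrm{Gram}\big((y_j-\mu)_{j\in[m]}\big)-I=M-\rho^*\mathbf 1^\top-\mathbf 1\rho^{*\top}. \tag{4}
$$

The first step estimates $\rho^*$, although $\mu$ is unknown.

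**Lemma 1 (Calibration).** *One semidefinite program of size $m^{O(1)}$ produces $\hat\rho\in\mathbb R^m$ with the following property. Under (3), there is $S\subseteq S_0$ with $|S_0\setminus S|\le5\delta^{1/4}m/D^2$ and $|\hat\rho_j-\rho_j^*|\le\sqrt\delta/m$ for all $j\in S$.*

The program and the proof are in Appendix B. The second step assigns each worker a trust score $u_j$. For $u\in\mathbb R^m$ and $\tau\ge0$, let

$$
I_\tau=\{j:u_j>\tau+\eta\},\qquad J_\tau=\{j:u_j\ge-\tau\}.
$$

We require the workers in $I_\tau$ to be consistent with those in $J_\tau$. Thus a more trusted worker must agree with more of the others.

**Algorithm 2: The aggregator $\mathcal R_{\epsilon,K}$.**

1. *Calibrate.* Compute $\hat\rho$ and set $E=M-\hat\rho\mathbf 1^\top-\mathbf 1\hat\rho^\top$.
2. *Filter.* Keep a list of vectors $\pi$, called cuts, which is initially empty. Let $u$ always denote the Euclidean projection of $\mathbf 1$ onto the cone $\{x:\langle\pi,x\rangle\le0\text{ for every cut }\pi\}$. For $k=0,\dots,K$:
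   - While $\|E[I_\tau,J_\tau]\|>\eta^k$ for some $\tau\ge0$, take a top pair of unit singular vectors $a,a'$ of this block, extended by zeros. Add the cut $\pi_j=a_j^2+a_j'^2$ and update $u$.
   - Record $u^{(k)}=u$.

   Choose $k\in\{1,\dots,K\}$ minimizing $\|u^{(k)}-u^{(k-1)}\|$, and set $u=u^{(k)}$.
3. *Average.* Put $\lambda=\min\{1,\ m/(\kappa(\epsilon)\|u\|_1)\}$ and
$$
\omega(\tau)=\frac{2\tau}{1+\lambda+(1-\lambda)\tau},\qquad w_j=\omega\big((u_j-\eta)_+\big).
$$
Return $w$ and $\hat\mu=\sum_jw_jy_j/\sum_jw_j$.

If the program in Step 1 is infeasible, or if all weights vanish, the aggregator uses uniform weights.

There are at most $2m+1$ distinct pairs $(I_\tau,J_\tau)$ for each $u$, and Lemma 3 shows that at most $4K^2m$ cuts are made. The aggregator therefore runs in polynomial time. As in [SX18], we treat convex programs as solved exactly.

## 4 Main Analysis

The constant $\kappa$ enters both bounds through one scalar inequality, proved in Appendix A.

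**Lemma 2.** *Let $\kappa=\kappa(\epsilon)$. Then $1\le\kappa D\le2$, and for $0\le b\le\epsilon$ and $0\le\ell<1/2$,*

$$
\phi\Big(\frac b{1-\epsilon-\ell}\Big)\le\kappa\,(D+2b)+\frac{2\ell}{1-2\ell}.
$$

*Equality holds at $\ell=0$ and $b=b_*:=\min\{\epsilon,\ D^2/(4\epsilon)\}$.*

### 4.1 The Aggregation Guarantee: Proof of Theorem 3

Let $S$ be the set from Lemma 1 and put $z=\hat\rho-\rho^*$. By (4), every $a\in\mathbb R^m$ satisfies

$$
\Big\|\sum_ja_j(y_j-\mu)\Big\|^2=\|a\|^2+a^\top Ea+2\langle a,\mathbf 1\rangle\langle a,z\rangle. \tag{5}
$$

Lemma 1, (3) and (4) also give

$$
\sum_{j\in S}|z_j|\le\sqrt\delta\le\eta,\qquad \|E[S,S]\|\le\delta+2\sqrt\delta\le\eta^K. \tag{6}
$$

From now on, $k$ and $u$ are those selected at the end of Step 2.

**Lemma 3.** *Step 2 makes at most $4K^2m$ cuts. Its output satisfies $u_j\le1$ for all $j$ and $\|u\|^2=\langle u,\mathbf 1\rangle\le m$. Moreover, for all $I,J\subseteq[m]$ with $\|E[I,J]\|\le3\eta^k$,*

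$$
\langle\mathbf 1-u,\ \mathbf 1_I+\mathbf 1_J-\mathbf 1\rangle\le7\sqrt\eta\,m. \tag{7}
$$

*Proof.* Let $x$ be any iterate of Step 2. Since $x$ is a projection onto a polyhedral cone, $\mathbf 1-x$ is a nonnegative combination of the current cuts and is orthogonal to $x$. Hence $x\le\mathbf 1$, $\|x\|^2=\langle x,\mathbf 1\rangle\le m$ and $\|\mathbf 1-x\|^2\le m$. Any later iterate $x'$ lies in the same cone, so

$$
\|\mathbf 1-x'\|^2\ge\|\mathbf 1-x\|^2+\|x-x'\|^2 .
$$

A cut made at $x$ has $\langle\pi,x\rangle>\eta$ and $\|\pi\|\le2$. It therefore moves the iterate by at least $\eta/2$, which bounds the number of cuts. The same inequality gives $\|u^{(k)}-u^{(k-1)}\|^2\le\eta m$.

Now consider a cut made before stage $k$. Let $Q$ be its block, divided by its norm and extended by zeros. Then $\|Q\|=1$ and $Qa'=a$. The norm of the block exceeded $\eta^{k-1}$, so $\|Q[I,J]\|\le3\eta$. Writing $a_I$ for the restriction of $a$ to $I$, we get

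$$
\|a_I\|^2=a_I^\top Qa'_J+a_I^\top Qa'_{J^c}\le\|a_I\|\big(3\eta+\|a'_{J^c}\|\big).
$$

Consequently $\|a_I\|^2+\|a'_J\|^2-1=\|a_I\|^2-\|a'_{J^c}\|^2\le6\eta$. Since $E$ is symmetric, the same holds with $I$ and $J$ exchanged. Adding the two bounds gives

$$
\langle\pi,\mathbf 1_I+\mathbf 1_J-\mathbf 1\rangle\le12\eta=6\eta\|\pi\|_1 .
$$

The vector $\mathbf 1-u^{(k-1)}$ is a nonnegative combination of such cuts and has $\ell_1$ norm at most $m$. Its inner product with $\mathbf 1_I+\mathbf 1_J-\mathbf 1$ is thus at most $6\eta m$. Replacing $u^{(k-1)}$ by $u^{(k)}$ changes this by at most $\sqrt\eta\,m$. ∎

Put $C_\tau=I_\tau\cup(S\cap J_\tau)$. We have $C_\tau\subseteq J_\tau$ and $C_\tau\setminus I_\tau\subseteq S$. Splitting $E[C_\tau,C_\tau]$ into three blocks, the stopping rule and (6) give

$$
\|E[I_\tau,J_\tau]\|\le\eta^k,\qquad \|E[C_\tau,C_\tau]\|\le3\eta^k. \tag{8}
$$

The next lemma limits the harm done by Byzantine workers who are trusted.

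**Lemma 4.** *If $S\cap J_\tau\neq\emptyset$ and $x_\tau=|I_\tau\setminus S|/|S\cap J_\tau|$, then*

$$
2\sum_{j\in I_\tau}z_j\le(1+4\eta)\big(\phi(x_\tau)-1\big)+2\eta .
$$

*Proof.* The indices in $S$ contribute at most $2\eta$, by (6). So assume $x=x_\tau>0$. Put

$$
c=\tfrac12(\phi(x)-1)=x+\sqrt{x^2+x},\qquad a=c\,\mathbf 1_{S\cap J_\tau}-\mathbf 1_{I_\tau\setminus S}.
$$

Then $\langle a,\mathbf 1\rangle>0$. The identity $c^2+x=2c(c-x)$ gives $\|a\|^2=2c\langle a,\mathbf 1\rangle$. The left side of (5) is nonnegative and $a$ is supported on $C_\tau$. Dividing (5) by $2\langle a,\mathbf 1\rangle$ and using (6) and (8), we obtain

$$
0\le(1+3\eta)c+c\eta-\sum_{j\in I_\tau\setminus S}z_j .\qquad∎
$$

**Proof of Theorem 3.** Take any sequence of instances satisfying (3) with $K\to\infty$. For the first claim, it suffices to find a subsequence along which $\limsup m\|\hat\mu-\mu\|^2\le\kappa$.

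Let $\sigma=2\cdot\mathbf 1_S-\mathbf 1$. Since $\|u\|^2\le m$, the empirical laws of the pairs $(u_j,\sigma_j)$ are tight and uniformly integrable. Pass to a subsequence along which they converge to the law of a pair $(U,\Sigma)$. Lemmas 1 and 3 and Fatou's lemma give

$$
U\le1,\qquad \mathbb EU^2\le\mathbb EU,\qquad \mathbb P(\Sigma=-1)\le\epsilon .
$$

*Step 1: Two relations satisfied by the limit.* Let $\tau>0$ not be an atom of $|U|$. Applying (7) to $(I_\tau,J_\tau)$ yields

$$
\mathbb E\big[(1-U)\,\mathrm{sgn}(U)\mathbf 1\{|U|>\tau\}\big]\le0 .
$$

The integral of the left side over $\tau>0$ is $\mathbb E[(1-U)U]\ge0$. So equality holds for almost every $\tau$, and by right-continuity for all $\tau\ge0$. Taking $\tau=1$ shows that $U\ge-1$. We conclude that

$$
\mathbb E\big[(1-U)\,\mathrm{sgn}(U)f(|U|)\big]=0\quad\text{for every bounded Borel }f. \tag{9}
$$

Next apply (7) to $(C_\tau,C_\tau)$. The vector $2\cdot\mathbf 1_{C_\tau}-\mathbf 1$ equals $1$ on $I_\tau$, equals $-1$ off $J_\tau$, and equals $\sigma$ elsewhere. Using (9) and right-continuity,

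$$
\mathbb E\big[(1-U)\,\Sigma\,\mathbf 1\{|U|\le\tau\}\big]\le0\quad\text{for all }\tau\ge0. \tag{10}
$$

Put $\alpha=\mathbb E|U|$. At $\tau=1$, (10) gives $\alpha\ge\mathbb E[U\Sigma]\ge\mathbb E\Sigma\ge D$. Since $\kappa D\ge1$, the parameter $\lambda$ converges to $1/(\kappa\alpha)\le1$. In statements about the limit, $\lambda$ and $\omega$ refer to this value. Taking $f=1$ in (9) gives

$$
\mathbb P(U>0)-\mathbb P(U<0)=\alpha. \tag{11}
$$

Write $w=\omega(U_+)$ and $v=\omega((-U)_+)$, with means $\bar w$ and $\bar v$. Define

$$
b_\tau=\mathbb P(U>\tau,\ \Sigma=-1),\qquad \ell_\tau=\mathbb P(U<-\tau,\ \Sigma=1).
$$

Then $b_\tau\le\epsilon$. By (11), $\bar w>0$ and $1-2\ell_\tau\ge\alpha$.

*Step 2: The limiting error.* In each instance, the weights are supported on $I_0\subseteq J_0$ and satisfy $w_j=\int_0^1\mathbf 1\{j\in I_\tau\}\,d\omega(\tau)$. Hence (5), (8) and Lemma 4 give

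$$
m\|\hat\mu-\mu\|^2\le(1+\eta)\frac{m\sum_jw_j^2}{(\sum_jw_j)^2}+\frac m{\sum_jw_j}\int_0^1\Big[(1+4\eta)\big(\phi(x_\tau)-1\big)+2\eta\Big]d\omega(\tau).
$$

We check that the ratios $x_\tau$ are defined and uniformly bounded for large $K$. Applying (7) to $(S,S)$ gives $\langle u,\sigma\rangle\ge(D-o(1))m$. Adding $\langle u,\mathbf 1\rangle\ge0$ gives $2\sum_{j\in S}u_j\ge(D-o(1))m$. Since $u_j\le1$, it follows that $|S\cap J_\tau|\ge(D/2-o(1))m$ for all $\tau\ge0$.

Also $0\le\omega'\le2$, so dominated convergence yields

$$
\limsup m\|\hat\mu-\mu\|^2\le\frac1{\bar w}\left[\frac{\mathbb Ew^2}{\bar w}-1+\int_0^1\phi\Big(\frac{b_\tau}{1-\epsilon-\ell_\tau}\Big)d\omega(\tau)\right]. \tag{12}
$$

*Step 3: Evaluation.* By Lemma 2 and $1-2\ell_\tau\ge\alpha=1/(\kappa\lambda)$, the integral in (12) is at most

$$
\kappa\Big(D+2\,\mathbb E[w;\Sigma=-1]+2\lambda\,\mathbb E[v;\Sigma=1]\Big). \tag{13}
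$$

Let $\chi(\tau)=(1+\lambda)/(1+\lambda+(1-\lambda)\tau)$. Direct calculation gives $(1-\tau)\chi=1-\omega$ and $(1+\tau)\chi=1+\lambda\omega$. Therefore

$$
(1-U)\chi(|U|)=1-w+\lambda v .
$$

The function $\chi$ is positive and nonincreasing on $[0,1]$, so it is a nonnegative mixture of indicators of intervals $[0,\tau]$. Thus (10) gives $\mathbb E[(1-w+\lambda v)\Sigma]\le0$. Since $\mathbb E\Sigma\ge D$, this implies

$$
D+2\,\mathbb E[w;\Sigma=-1]+2\lambda\,\mathbb E[v;\Sigma=1]\le\bar w+\lambda\bar v .
$$

Hence (13) is at most $\kappa\bar w+\bar v/\alpha$.

Finally, apply (9) with $f=\chi\omega$, and then with $f=\chi$ together with (11). This gives

$$
\bar w-\mathbb Ew^2=\bar v+\lambda\mathbb Ev^2\ge\bar v,\qquad \alpha=\bar w+\lambda\bar v\ge\bar w .
$$

The bracket in (12) is therefore at most $-\bar v/\bar w+\kappa\bar w+\bar v/\alpha\le\kappa\bar w$. This proves the first claim.

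If $|S_0|\ge(1-\delta)m$ along the sequence, then $\Sigma=1$ almost surely. Now (10) forces $U=1$, and the right side of (12) equals $1$. This proves the second claim. ∎

### 4.2 Proof of Theorem 1

We use two standard facts.

**Fact 1** (from [Ver10, Corollary 5.35]). If $\Gamma$ is an $a\times b$ standard Gaussian matrix, then with probability at least $1-2e^{-x^2/2}$,

$$
\|\Gamma^\top\Gamma-aI\|\le2\sqrt a(\sqrt b+x)+(\sqrt b+x)^2 .
$$

**Fact 2** (little Grothendieck theorem, [Pis12, Section 5]). Let $P$ be a real matrix with $m$ columns such that $\|Ps\|\le c$ for all $s\in\{\pm1\}^m$. Then there is a probability vector $p$ with $\|Pa\|^2\le\frac\pi2c^2\sum_jp_ja_j^2$ for all $a$.

Put $\beta=\sqrt{d/N}$ and $H_A=\sum_{j\in A}W_j^\top W_j$. By Fact 1 with $x=\sqrt d$ and a union bound, with probability at least $1-2^{m+1}e^{-d/2}\to1$,

$$
\big\|H_A-n|A|I\big\|\le8\beta N\quad\text{for all }A\subseteq[m]. \tag{14}
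$$

Conditioning on the noise shows that $g_j(\theta^*)=\|\zeta_j\|\Gamma_j/n$, where the $\Gamma_j$ are independent standard Gaussian vectors in $\mathbb R^d$. Since $m/d\to0$, Fact 1 gives $\|\mathrm{Gram}(\Gamma_1,\dots,\Gamma_m)-dI\|=o(d)$ with probability tending to one. Also $n\to\infty$. By the Chebyshev and Markov inequalities, with probability tending to one, all but $n^{-1/4}m$ workers have $|\|\zeta_j\|^2/n-1|\le n^{-1/4}$. Let $\Xi$ have columns $g_j(\theta^*)/\sqrt m$ for these workers. Then

$$
\big\|\Xi^\top\Xi-(d/N)I\big\|=o(d/N). \tag{15}
$$

The rest of the argument is deterministic given (14) and (15). Choose $\bar\epsilon\in(\epsilon,1/2)$ with $\kappa(\bar\epsilon)\le\kappa(\epsilon)+\gamma/2$. Choose $K$ from Theorem 3 for $\bar\epsilon$ and $\gamma/2$.

We induct on $t$. The case $t=0$ holds because $\|\theta^*\|\le r$. Let $\Delta=\theta_{t-1}-\theta^*$. The induction hypothesis and $r_{t-1}\le2r_t$ give $\|\Delta\|\le2\sqrt{\kappa(\epsilon)+\gamma}\,r_t$. We have

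$$
g_j(\theta_{t-1})-\Delta=g_j(\theta^*)+\big(H_{\{j\}}/n-I\big)\Delta .
$$

Let $P$ have columns $(H_{\{j\}}/n-I)\Delta/\sqrt m$. By (14), $\|Ps\|\le16\beta\sqrt m\|\Delta\|$ for all sign vectors $s$. Apply Fact 2 and discard the at most $\beta m$ columns with $p_j>1/(\beta m)$. The remaining matrix has norm at most $21\sqrt\beta\|\Delta\|=o(r_t)$.

Let $S_0$ consist of the workers who are honest in round $t$, appear in (15), and were not discarded. Then $|S_0|\ge m-q-o(m)$. With $\mu=r_t^{-1}(\Delta/\sqrt m,0)$,

$$
\mathrm{Gram}\big((y_j-\mu)_{j\in S_0}\big)=r_t^{-2}\Big(\frac dN+4^{-t}r^2\Big)I+o(1)=I+o(1)
$$

in spectral norm. Both error terms are uniform in $t$ and in the attack. So (3) holds with $\bar\epsilon$, in every round, once the problem is large enough.

The first $d$ coordinates of $\hat\mu-\mu$ equal $-(\theta_t-\theta^*)/(r_t\sqrt m)$. Theorem 3 now gives $\|\theta_t-\theta^*\|^2\le(\kappa(\epsilon)+\gamma)r_t^2$. If nobody lies in round $t$, then $|S_0|=m-o(m)$ and the second claim of Theorem 3 applies. ∎

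### 4.3 Proof of Theorem 2

We begin with a quantitative form of the classical flat-prior argument for location problems [GS51].

**Lemma 5.** *Let $\theta^*$ be uniform on the ball of radius $r$ in $\mathbb R^d$ and independent of $(Z,R)$, where $\mathbb E\|Z\|^2<\infty$. For every estimator $\tilde\theta=\tilde\theta(\theta^*+Z,R)$ and every $0<L<r$,*

$$
\mathbb E\min\{\|\tilde\theta-\theta^*\|^2,9L^2\}\ge\Big(1-\frac Lr\Big)^d\Big(\mathbb E\|Z\|^2-5\,\mathbb E\big[\|Z\|^2;\|Z\|>L\big]-4L\,\mathbb E\big\|\mathbb E[Z\mid R]\big\|\Big).
$$

*Proof.* Change variables to $x=\theta^*+Z$, and keep only $\|x\|\le r-L$ and $\|Z\|\le L$. With $f=\tilde\theta(x,R)-x$, the left side is at least

$$
(1-L/r)^d\ \inf_f\ \mathbb E\big[\min\{\|f(R)+Z\|^2,9L^2\};\ \|Z\|\le L\big].
$$

Replacing $f$ by $0$ wherever $\|f\|>2L$ does not increase the integrand. So assume $\|f\|\le2L$, in which case the truncation is inactive. Now use $\|f+Z\|^2\ge\|Z\|^2+2\langle f,Z\rangle$. The expectation of the right side over the whole space is at least $\mathbb E\|Z\|^2-4L\,\mathbb E\|\mathbb E[Z\mid R]\|$. On $\{\|Z\|>L\}$, that right side is at most $5\|Z\|^2$. ∎

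Give $\theta^*$ the uniform prior. Condition on the random bits of the protocol and on designs satisfying (14), an event of probability tending to one. For $A\subseteq[m]$, let $\hat\theta_A=H_A^{-1}\sum_{j\in A}W_j^\top Y_j$ be the least-squares fit to the responses of $A$, as altered by the attack.

**The attack.** Take $b=q$ if $\epsilon\le1/4$, and $b=\lceil b_*m\rceil$ otherwise. Put $k=q-b$ and $h=m-q$. Fix a partition $[m]=T\cup V_1\cup V_2$ with $|V_1|=|V_2|=k$, so that $|T|=m':=m-2q+2b$.

Draw $i\in\{1,2\}$ and a $b$-element set $B\subseteq T$ uniformly and independently. The Byzantine workers are $B\cup V_{3-i}$, and the honest workers are $S=(T\setminus B)\cup V_i$. If $k=0$, ignore all references to $V_1$ and $V_2$. Every nonempty set named here has size $\Theta(m)$.

By adding $W_jx$ to each $Y_j$, with a common $x$, a group can move its own fit anywhere while leaving its own residuals unchanged. The adversary does this twice.

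1. It moves the fit of $B$ so that
$$
\hat\theta_B-\hat\theta_S=(H_B^{-1}+H_S^{-1})^{1/2}H_S^{1/2}\,\xi,\qquad \xi:=\hat\theta_S-\theta^*. \tag{16}
$$
2. It then moves the fit of $V_{3-i}$ so that $G_1=-G_2$, where
$$
G_l=(H_{V_l}^{-1}+H_T^{-1})^{-1/2}(\hat\theta_{V_l}-\hat\theta_T).
$$

Let $Z=\hat\theta_T-\theta^*$ and $R=(Y_j-W_j\hat\theta_T)_{j\in[m]}$. The pair $(Z,R)$ is independent of $\theta^*$. The altered data, and hence the output of the protocol, is a function of $(\theta^*+Z,R)$. So Lemma 5 applies, and it remains to estimate its three terms.

**The residuals $R$ are independent of $(i,B)$.** Fix $(i,B)$. The restriction of $R$ to $S\cup B=T\cup V_i$ is a linear function of three objects: the residuals of the fit on $S$, the residuals of the fit on $B$, and $\hat\theta_B-\hat\theta_S$. Without an attack these are independent, and the third has law $\mathcal N(0,H_B^{-1}+H_S^{-1})$. The same is true under (16), because $H_S^{1/2}\xi$ is standard Gaussian and independent of both sets of residuals. So this restriction of $R$ has its failure-free law.

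It follows that the residuals of the fits on $T$, $V_1$ and $V_2$ and the vector $G_i$ are independent and have their failure-free laws. In particular, $G_1=-G_2$ is standard Gaussian. The vector $R$ is a fixed function of $G_1$ and these three sets of residuals. Its law therefore does not depend on $(i,B)$.

**The size of $Z$.** Given $(i,B)$, each of the fits above, and the fit on $T\setminus B$, differs from $\theta^*$ by a linear function of the noise with covariance $O(1/N)$. Write $\approx$ for equality up to such a function with covariance $o(1/N)$ in spectral norm, uniformly in $(i,B)$.

Put $c=h+b=m'+k$. By (14) and (16), $\hat\theta_B-\hat\theta_S\approx\sqrt{c/b}\,\xi$. Hence

$$
Z\approx\frac{m'-b}{m'}\big(\hat\theta_{T\setminus B}-\hat\theta_S\big)+\frac{m'+\sqrt{bc}}{m'}\,\xi .
$$

The vectors $\hat\theta_{T\setminus B}-\hat\theta_S$ and $\xi$ are independent, with covariances $H_{T\setminus B}^{-1}-H_S^{-1}$ and $H_S^{-1}$. Using $(m'-b)k+bc=m'q$ and $m'+q=b+c$, the covariance of $Z$ is, up to $o(1/N)$,

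$$
\frac{(m'-b)k+(m'+\sqrt{bc})^2}{n\,m'^2h}\,I=\frac{(\sqrt b+\sqrt c)^2}{n\,m'h}\,I=\frac{\phi(b/h)}{n(m-2q+2b)}\,I. \tag{17}
$$

By the equality case of Lemma 2, this is $(\kappa+o(1))I/N$. Put $L^2=2\kappa d/N$. Since $Z$ is Gaussian given $(i,B)$ and $d\to\infty$,

$$
\mathbb E\|Z\|^2=(\kappa+o(1))\,d/N,\qquad \mathbb E\big[\|Z\|^2;\|Z\|>L\big]=o(d/N).
$$

**The residuals do not predict $Z$.** Put $\psi_j=W_j^\top R_j/n$, and let $\bar\psi_A$ be the average of $\psi_j$ over $A$. The normal equations give $\sum_{j\in T}\psi_j=0$. For $A\in\{S,B,V_1,V_2\}$, they also give

$$
\bar\psi_A=\frac{H_A}{n|A|}(\hat\theta_A-\hat\theta_T)\approx\hat\theta_A-\hat\theta_T .
$$

Since $Z=(\hat\theta_T-\hat\theta_S)+\xi$, we obtain

$$
Z\approx\sqrt{b/c}\ \bar\psi_B-\big(1+\sqrt{b/c}\big)\bar\psi_S .
$$

Given $R$, the $\psi_j$ are fixed and $(i,B)$ is still uniform. Therefore

$$
\mathbb E[\bar\psi_B\mid R]=0,\qquad \mathbb E[\bar\psi_S\mid R]=\frac k{2h}\big(\bar\psi_{V_1}+\bar\psi_{V_2}\big)\approx0,
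$$

where the last step uses $G_1=-G_2$ and (14). Thus $\mathbb E\|\mathbb E[Z\mid R]\|=o(\sqrt{d/N})$.

Finally, $r\ge d$ and $L\to0$ imply $(1-L/r)^d\to1$. Lemma 5 gives the claimed bound on average over $\theta^*$ and $(i,B)$, and hence for some choice of them. ∎

## 5 Application to Gaussian Mean Estimation

Suppose that $m$ points are drawn independently from $\mathcal N(\mu,I_d)$, with $\mu\in\mathbb R^d$ unknown. An adversary who knows the points and $\mu$ replaces $q$ of them, where $1\le q<m/2$.

**Corollary 1.**

*(a) For all $m$, $q$ and $d$, every estimator has worst-case mean squared error at least*

$$
\frac{\sqrt m+\sqrt q}{\sqrt m-\sqrt q}\cdot\frac dm .
$$

*(b) Suppose $m\to\infty$, $m/d\to0$ and $q/m\to\epsilon\in(0,1/2)$, and fix $\gamma>0$. A polynomial-time estimator has squared error at most $(\kappa(\epsilon)+\gamma)d/m$ with probability tending to one, uniformly over $\mu$ and the adversary. No estimator achieves this with $\kappa(\epsilon)-\gamma$.*

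*Proof.* For the upper bound, divide the points by $\sqrt d$. By Fact 1, with probability tending to one, the Gram matrix of all $m$ clean deviations is $I+o(1)$. Apply Theorem 3 with $\bar\epsilon$ slightly larger than $\epsilon$.

For the lower bounds, run the construction of Section 4.3 with $W_j=I_d$, so that $H_A=|A|I$, and set $n=1$ in the formulas. Every relation $\approx$ becomes an equality, for any $1\le b\le q$. So $\mathbb E[Z\mid R]=0$, and $Z$ is Gaussian with covariance exactly (17). Let $r\to\infty$ in Lemma 5. For (a), take $b=q$ and let $L\to\infty$. For (b), choose $b$ as in Section 4.3 and take $L^2=2\kappa d/m$. ∎

## 6 Summary and Future Directions

When the dimension is much larger than the number of workers, a Byzantine fraction $\epsilon$ leaves the learner with an effective sample of size $N/\kappa(\epsilon)$ in the models studied here. Gradient messages suffice to attain this value, and the adversary gains nothing by changing its set of workers between rounds. Several questions remain open.

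- What is the constant when $d/m$ has a finite limit? Condition (3) then fails, although Corollary 1(a) still holds.
- Our attack uses $\theta^*$. What is the constant against an adversary who sees only the data?
- Theorem 3 makes no distributional assumption, but Theorem 1 uses an isotropic design and a known noise level. Does $\kappa(\epsilon)$ also multiply the efficient risk for general smooth losses?
- Can the constant be attained by a faster aggregator with an explicit finite-sample bound?

## Appendix A: Proof of Lemma 2

*The case $\ell=0$.* Put $s=\sqrt{b/(1-\epsilon+b)}$, which ranges over $[0,\sqrt\epsilon]$. Then

$$
\phi\Big(\frac b{1-\epsilon}\Big)=\frac{1+s}{1-s},\qquad D+2b=\frac{D+s^2}{1-s^2}.
$$

The ratio of these is $(1+s)^2/(D+s^2)$. It increases for $0\le s\le D$ and decreases afterwards. Its maximum over $[0,\sqrt\epsilon]$ is at $s=\min\{\sqrt\epsilon,D\}$, that is, at $b=b_*$, and equals $\kappa$. Comparing with the values at $s=0$ and $s=D$ gives $1/D\le\kappa\le1+1/D$. Hence $1\le\kappa D\le2$.

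*The case $b=\epsilon$.* Here $D+2b=1$. Put $X=\sqrt{2(1-\ell)}\in(1,\sqrt2]$ and $Y=\sqrt{2\epsilon}<1$. Then

$$
\phi\Big(\frac\epsilon{1-\epsilon-\ell}\Big)-\frac{2\ell}{1-2\ell}=2+\frac{2Y}{X-Y}-\frac1{X^2-1}.
$$

The derivative in $X$ has the sign of

$$
X(X-Y)^2-Y(X^2-1)^2=(X^3-Y)(1-XY).
$$

So the maximum is at $X=\min\{\sqrt2,1/Y\}$. For $\epsilon\le1/4$ its value is $(1+\sqrt\epsilon)/(1-\sqrt\epsilon)$. For $\epsilon\ge1/4$ its value is $1+1/(1-Y^2)$. In both cases it equals $\kappa$.

*The general case.* If $b=0$, the claim follows from $\kappa D\ge1$. Otherwise put

$$
x=\sqrt{b/(1-\epsilon-\ell)},\qquad c=x(1-2\ell),
$$

so that $2b=Dx^2+cx$. After division by $x$, the claim reads

$$
\kappa c+\frac1c-(2-\kappa D)\Big(x+\frac1x\Big)-2\sqrt{1+x^2}\ \ge\ 0 .
$$

For fixed $c$, the left side is concave in $x$, because $\kappa D\le2$. The admissible values of $x$ form the interval defined by $x\ge c$ and $Dx^2+cx\le2\epsilon$. Its endpoints correspond to $\ell=0$ and $b=\epsilon$, which were treated above. ∎

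## Appendix B: Proof of Lemma 1

**The program.** Take indeterminates $s_1,\dots,s_m,\rho_1,\dots,\rho_m$, and define the polynomial matrix $X_{ij}=s_is_j(M_{ij}-\rho_i-\rho_j)$. Consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $8$ that satisfy the following conditions.

1. $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le4$.
2. $\tilde{\mathbb E}[(s_j^2-s_j)f]=0$ for all $j$, whenever $\deg f\le6$.
3. $\tilde{\mathbb E}[(\sum_js_j-(1-\epsilon)m)f^2]\ge0$ whenever $\deg f\le2$.
4. $\tilde{\mathbb E}[F^\top(\delta I\pm X)F]\ge0$ for every vector $F$ of polynomials of degree at most $2$.
5. Every monomial is mapped into $[-\Lambda^8,\Lambda^8]$, where $\Lambda=2(2+\max_j\|y_j\|)^2$.

These conditions define a compact set by linear matrix inequalities of size $m^{O(1)}$. Put $p_j=\tilde{\mathbb E}s_j\in[0,1]$. Choose $\tilde{\mathbb E}$ to maximize $\sum_j\sqrt{p_j}$, which is a semidefinite program. Output $\hat\rho_j=\tilde{\mathbb E}[s_j\rho_j]/p_j$, or $0$ if $p_j=0$.

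**Few honest workers have small $p_j$.** Under (3) we have $\|\mu\|\le2+\max_j\|y_j\|$, so $|\rho^*_j|\le\Lambda$. By (3) and (4), evaluation at $(\mathbf 1_{S_0},\rho^*)$ is feasible. The derivative of the objective from $\tilde{\mathbb E}$ towards this point is nonpositive. Hence $p_j>0$ on $S_0$, and

$$
\sum_{j\in S_0}p_j^{-1/2}\le\sum_j\sqrt{p_j}\le m. \tag{18}
$$

**The offsets are identified.** Define polynomials $t_j=s_j\mathbf 1\{j\in S_0\}$ and $x_j=t_j(\rho_j-\rho_j^*)$. Let $X^*$ agree with the matrix (4) on $S_0\times S_0$ and vanish elsewhere, so that $\|X^*\|\le\delta$. Modulo the relations $s_j^2=s_j$,

$$
x^\top(X^*-X)t=\|x\|^2\sum_jt_j+\Big(\sum_jx_j\Big)^2,
$$

$$
\sum_jt_j-Dm=\Big(\sum_js_j-(1-\epsilon)m\Big)+\sum_{j\notin S_0}(1-s_j)^2+\big(\epsilon m-|S_0^c|\big).
$$

Conditions 1–3 therefore give $\tilde{\mathbb E}[x^\top(X^*-X)t]\ge Dm\,\tilde{\mathbb E}\|x\|^2$.

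By conditions 1 and 4, $|\tilde{\mathbb E}[F^\top(X^*-X)F]|\le2\delta\,\tilde{\mathbb E}\|F\|^2$ whenever $\deg F\le2$. Polarization then gives

$$
\tilde{\mathbb E}[x^\top(X^*-X)t]\le2\delta\sqrt{\tilde{\mathbb E}\|x\|^2\ \tilde{\mathbb E}\|t\|^2}\le2\delta\sqrt{m\,\tilde{\mathbb E}\|x\|^2}.
$$

So $\tilde{\mathbb E}\|x\|^2\le4\delta^2/(D^2m)$. For $j\in S_0$ we have $p_j(\hat\rho_j-\rho_j^*)=\tilde{\mathbb E}[s_jx_j]$, whose square is at most $p_j\tilde{\mathbb E}x_j^2$ by Cauchy–Schwarz. Thus

$$
\sum_{j\in S_0}p_j(\hat\rho_j-\rho_j^*)^2\le\frac{4\delta^2}{D^2m}. \tag{19}
$$

By (18), at most $\delta^{1/4}m$ indices of $S_0$ have $p_j<\sqrt\delta$. By (19), at most $4\sqrt\delta\,m/D^2$ of the others have $|\hat\rho_j-\rho_j^*|>\sqrt\delta/m$. Removing both groups leaves the required set $S$. ∎
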